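\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\co}[1]{\overline{#1}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short completeness proof for\\ eight neighborhood contingency logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Fan's soundness and strong completeness theorem for eight contingency logics under neighborhood semantics. The simplification concerns the four monotone systems, whose canonical neighborhoods we read off directly from the contingent propositions. For monotone contingency logic, a neighborhood is a set that meets every contingent proposition. For regular contingency logic, each of these intersections must also include a nonempty contingent proposition. Closure under supersets, and in the second case under intersections, then holds without appeal to any axiom. Neither Kuhn's function $\lambda$ nor the supplementation of a canonical model is needed.
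\end{abstract}

\section{Introduction}

Contingency logic can say that a proposition is necessarily true or necessarily false, but in general it cannot say which. This is the obstacle in its completeness proofs: a model has to specify what is necessary, while a maximal consistent set only records what is contingent.

Fan and van Ditmarsch~\cite{FvD} gave the logic a neighborhood semantics and axiomatized it over all frames. Bakhtiari, van Ditmarsch and Hansen~\cite{BvDH} asked for the monotone and regular cases. Fan~\cite{Fan18} settled both, as part of a completeness theorem for eight systems. His proof, retained in the journal version~\cite{Fan19}, is the simplest we know in the literature. It selects the `necessary' formulas by means of Kuhn's function $\lambda$~\cite{Kuhn}, a variant of a function of Humberstone~\cite{Hum}, and builds a canonical model from them. That model need not be monotone, so the proof passes to a second model, its supplementation, and transfers the truth lemma and the frame properties to it.

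We prove the same theorem by starting from the contingent propositions instead. Whatever is necessary should be compatible with everything contingent, and for monotone contingency logic this condition can serve as the definition of a neighborhood. For regular contingency logic we strengthen compatibility to density. Closure under intersections then holds for the reason, familiar from forcing~\cite{Jech}, that two dense open sets have a dense intersection. Each system thus needs only one model, and nothing has to be transferred. We assume only the elementary facts about maximal consistent sets.

Section~\ref{sec.pre} states the theorem and covers soundness and the standard induction on formulas. Section~\ref{sec.no} recalls the known argument for the systems without the axiom $\Delta$M, so that the proof is complete. The new argument is in Section~\ref{sec.yes}. Section~\ref{sec.ref} explains the definitions and relates them to $\lambda$, and Section~\ref{sec.con} compares the two proofs.

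\section{Preliminaries}\label{sec.pre}

Formulas are built from a denumerable set of variables by $\neg$, $\land$ and the noncontingency operator $\Delta$. The other connectives and $\top$ are the usual abbreviations. A \emph{frame} $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M=\lr{S,N,V}$ adds a valuation. We write $\co{X}$ for $S\setminus X$, and $\phi^\M$ for the set of states where $\phi$ is true. The Boolean clauses are classical, and
\[
\M,s\vDash\Delta\phi\iff \phi^\M\in N(s)\ \text{ or }\ \co{\phi^\M}\in N(s).
\]

\begin{definition}
A frame has one of the following properties if the stated condition holds for all $s\in S$ and $X,Y\subseteq S$.
\begin{itemize}
\item[$(s)$] If $X\in N(s)$ and $X\subseteq Y$, then $Y\in N(s)$.
\item[$(i)$] If $X,Y\in N(s)$, then $X\cap Y\in N(s)$.
\item[$(c)$] If $X\in N(s)$, then $\co{X}\in N(s)$.
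\item[$(n)$] $S\in N(s)$.
\end{itemize}
\end{definition}

Every system below has all instances of tautologies, modus ponens, and
\[
\Delta\text{Equ}\quad\Delta\phi\lra\Delta\neg\phi,
\qquad\qquad
\text{RE}\Delta\quad\frac{\phi\lra\psi}{\Delta\phi\lra\Delta\psi}.
\]
The systems differ in which of the following schemas they add:
\[
\begin{array}{ll}
\Delta\text{M}&\Delta\phi\to\Delta(\phi\vee\psi)\vee\Delta(\neg\phi\vee\chi)\\
\Delta\text{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
\Delta\text{N}&\Delta\top.
\end{array}
\]

\begin{theorem}[Fan~\cite{Fan18}; first row from~\cite{FvD}]\label{thm.main}
Each system in the table is sound and strongly complete for the class of frames in its row.
\upshape
\[
\begin{array}{|l|l|l|}
\hline
\text{system}&\text{added schemas}&\text{frames}\\
\hline
\mathbf{E}^\Delta&\text{none}&\text{all}\\
(\mathbf{EN})^\Delta&\Delta\text{N}&(n)\\
(\mathbf{EC})^\Delta&\Delta\text{C}&(i),(c)\\
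(\mathbf{ECN})^\Delta&\Delta\text{C},\Delta\text{N}&(i),(c),(n)\\
\hline
\mathbf{M}^\Delta&\Delta\text{M}&(s)\\
(\mathbf{EMN})^\Delta&\Delta\text{M},\Delta\text{N}&(s),(n)\\
\mathbf{R}^\Delta&\Delta\text{M},\Delta\text{C}&(s),(i)\ \text{(quasi-filters)}\\
\mathbf{K}^\Delta&\Delta\text{M},\Delta\text{C},\Delta\text{N}&(s),(i),(n)\ \text{(filters)}\\
\hline
\end{array}
\]
\end{theorem}

Soundness is checked as in~\cite{Fan19}.

\begin{proposition}\label{prop.sound}
Each of the eight systems is sound for its class of frames.
\end{proposition}

\begin{proof}
The truth of $\Delta\phi$ at a state depends only on the unordered pair $\{\phi^\M,\co{\phi^\M}\}$. This covers $\Delta$Equ and RE$\Delta$. Property $(n)$ gives $\Delta$N. Under $(s)$, if $N(s)$ contains $\phi^\M$ then it contains $(\phi\vee\psi)^\M$, and if it contains $\co{\phi^\M}$ then it contains $(\neg\phi\vee\chi)^\M$. This gives $\Delta$M.

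For $\Delta$C, let $\Delta\phi$ and $\Delta\psi$ be true at $s$. If $\phi^\M$ and $\psi^\M$ are both in $N(s)$, as they must be under $(c)$, apply $(i)$. Otherwise the complement of one of them is in $N(s)$, and by $(s)$ so is its superset $\co{(\phi\land\psi)^\M}$.
\end{proof}

For strong completeness, fix one of the systems, $\Lambda$. We must make each $\Lambda$-consistent set true at a state of a model on a frame of the right class. Let $S^c$ be the set of maximal $\Lambda$-consistent sets, and call $|\phi|=\{s\in S^c\mid\phi\in s\}$ a \emph{proof set}. We use the standard facts~\cite{Chellas} that every consistent set extends to a member of $S^c$, that $|\neg\phi|=\co{|\phi|}$ and $|\phi\land\psi|=|\phi|\cap|\psi|$, and that $|\phi|\subseteq|\psi|$ iff $\vdash\phi\to\psi$.

The family of \emph{contingent propositions} at $s\in S^c$ is
\[
\C(s)=\{\,|\phi| \mid \Delta\phi\notin s\,\}.
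\]
By RE$\Delta$, we have $|\phi|\in\C(s)$ iff $\Delta\phi\notin s$. By $\Delta$Equ, $\C(s)$ is closed under complements.

\begin{lemma}\label{lem.truth}
Let $N$ be a neighborhood function on $S^c$ such that, for every $s\in S^c$ and every proof set $A$,
\begin{equation}\tag{$*$}
A\in\C(s)\iff A\notin N(s)\ \text{ and }\ \co{A}\notin N(s).
\end{equation}
Then every consistent set is true at some state of a model on $\lr{S^c,N}$.
\end{lemma}

\begin{proof}
Let $\M=\lr{S^c,N,V}$ with $V(p)=|p|$. It suffices to show $\phi^\M=|\phi|$, by induction on $\phi$. The atomic and Boolean cases are immediate. If $\phi^\M=|\phi|$, then by $(*)$ the formula $\Delta\phi$ is false at $s$ iff $|\phi|\in\C(s)$, that is, iff $\Delta\phi\notin s$.
\end{proof}

It remains to find a function $N$ that satisfies $(*)$ and has the required frame properties.

\section{Systems without $\Delta$M}\label{sec.no}

Here we use the canonical function of~\cite{FvD,Fan18} unchanged.

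\begin{theorem}\label{thm.no}
The four systems without $\Delta$M are strongly complete for their classes of frames.
\end{theorem}

\begin{proof}
Let $N(s)$ consist of the proof sets outside $\C(s)$, so that $|\phi|\in N(s)$ iff $\Delta\phi\in s$. Since $\C(s)$ is closed under complements, both $(c)$ and $(*)$ hold. When present, $\Delta$C gives $(i)$ and $\Delta$N gives $(n)$. Apply Lemma~\ref{lem.truth}.
\end{proof}

\section{Systems with $\Delta$M}\label{sec.yes}

Now let $\Lambda$ be one of the other four systems.

\begin{definition}\label{def.N}
For $s\in S^c$ and any $X\subseteq S^c$, put $X\in N(s)$ iff for every $B\in\C(s)$:
\begin{itemize}
\item[\upshape(a)] $X\cap B$ is nonempty, when $\Lambda$ is $\mathbf{M}^\Delta$ or $(\mathbf{EMN})^\Delta$;
\item[\upshape(b)] $X\cap B$ includes a nonempty member of $\C(s)$, when $\Lambda$ is $\mathbf{R}^\Delta$ or $\mathbf{K}^\Delta$.
\end{itemize}
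\end{definition}

Here and below, `includes' means `has as a subset'.

\begin{lemma}\label{lem.frame}
The frame $\lr{S^c,N}$ belongs to the class listed for $\Lambda$.
\end{lemma}

\begin{proof}
Both conditions survive enlarging $X$, so $(s)$ holds. With $\Delta$N we have $S^c\notin\C(s)$ and hence $\emptyset\notin\C(s)$, so $X=S^c$ satisfies both conditions. This is $(n)$.

For $(i)$ in case (b), let $X,Y\in N(s)$ and $B\in\C(s)$. Choose $B'\in\C(s)$ with $B'\subseteq X\cap B$, and then a nonempty $B''\in\C(s)$ with $B''\subseteq Y\cap B'$. Then $B''\subseteq X\cap Y\cap B$.
\end{proof}

On proof sets, the stronger condition (b) asks for nothing more than (a).

\begin{lemma}\label{lem.key}
For a proof set $A$, we have $A\notin N(s)$ iff $\co{A}$ includes a member of $\C(s)$.
\end{lemma}

\begin{proof}
Case (a) is the definition, and the direction from right to left is immediate in case (b) too. So suppose that $A$ fails (b) at $B\in\C(s)$. If $A\cap B=\emptyset$, then $B\subseteq\co{A}$. Otherwise $A\cap B\notin\C(s)$. By $\Delta$Equ and $\Delta$C, the proof sets outside $\C(s)$ are closed under complements and intersections, hence under unions. Since $(A\cap B)\cup(\co{A}\cap B)=B\in\C(s)$, it follows that $\co{A}\cap B\in\C(s)$.
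\end{proof}

\begin{theorem}\label{thm.yes}
The four systems with $\Delta$M are strongly complete for their classes of frames.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.truth} and~\ref{lem.frame} we need only $(*)$. By Lemma~\ref{lem.key}, this reads
\[
A\in\C(s)\iff\text{each of $\co{A}$ and $A$ includes a member of $\C(s)$.}
\]
From left to right, take $\co{A}$ and $A$ themselves. Conversely, let $A=|\phi|$. The complements of the two given members are sets $|\psi|,|\chi|\in\C(s)$ with $|\phi|\subseteq|\psi|$ and $|\neg\phi|\subseteq|\chi|$. Thus $|\phi\vee\psi|=|\psi|$ and $|\neg\phi\vee\chi|=|\chi|$, so neither $\Delta(\phi\vee\psi)$ nor $\Delta(\neg\phi\vee\chi)$ is in $s$. By $\Delta$M, $\Delta\phi\notin s$.
\end{proof}

Proposition~\ref{prop.sound} and Theorems~\ref{thm.no} and~\ref{thm.yes} together prove Theorem~\ref{thm.main}.

\section{Reflection: where do the two conditions come from?}\label{sec.ref}

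Nothing in this section is needed for the proof.

Condition (a) does not have to be guessed. Suppose that a function $N'$ satisfies $(s)$ and $(*)$. If some $X\in N'(s)$ missed some $B\in\C(s)$, then $(s)$ would give $\co{B}\in N'(s)$, contrary to $(*)$. So (a) discards the sets that cannot be neighborhoods and keeps all the others. Passing from a family to the sets that meet all its members is the usual duality between possibility and necessity in monotone modal logic; see~\cite{Hansen} for background. We apply it to the contingent propositions, as if they generated the possible ones.

For the systems with $\Delta$C, condition (a) keeps too many sets. Take $\Lambda=\mathbf{K}^\Delta$, and let $X$ consist of the members of $S^c$ that contain only finitely many variables as elements. A consistent formula is true at some state of a filter model. It stays true if all variables not occurring in it are made false everywhere, or all are made true everywhere. By soundness, the formulas true at that state form a maximal consistent set in either case. Hence $X$ and $\co{X}$ both meet every nonempty proof set, and both satisfy (a) at every $s$. Their intersection fails (a) whenever $\Delta p\notin s$. Condition (b) repairs this by demanding a witness that is itself contingent, so that the condition can be applied to the witness again.

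Finally, we relate the construction to the earlier ones. Fan~\cite[Sec.~5]{Fan18} showed that the functions of Kuhn and Humberstone are both equal to
\[
\lambda(s)=\{\phi\mid\Delta\psi\in s\text{ whenever }\vdash\phi\to\psi\}.
\]

\begin{proposition}
For the four systems with $\Delta$M and the function $N$ of Definition~\ref{def.N}, we have $|\phi|\in N(s)$ iff $\phi\in\lambda(s)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.key} and the closure of $\C(s)$ under complements, $|\phi|\notin N(s)$ iff $|\phi|\subseteq|\psi|$ for some $\psi$ with $\Delta\psi\notin s$.
\end{proof}

So the formulas that come out as necessary are those found by Humberstone and Kuhn, and our models are among the canonical models in the broad sense of~\cite{Fan19}. The gain comes from using conditions that apply to arbitrary sets of states from the start.

\section{Concluding Discussions}\label{sec.con}

For the systems with $\Delta$M, the proof in~\cite{Fan18} defines a first model from $\lambda$ and checks that the definition respects provable equivalence (Def.~8 and Lemma~9 there). It proves a truth lemma for that model (Lemma~10) and derives $(i)$ and $(n)$ from the axioms (Props.~17 and~19). It also introduces supplementation (Def.~11), and shows that this preserves $(i)$ and $(n)$ (Prop.~12), adds no proof sets as neighborhoods (Lemma~13), and therefore preserves the truth lemma (Lemma~14).

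The present proof has no $\lambda$, no second model and none of these three transfer results. Provable equivalence is dealt with once, in the definition of $\C(s)$, by an observation already needed for $\mathbf{E}^\Delta$. Properties $(s)$ and $(i)$ follow from the form of Definition~\ref{def.N}. The one use of $\Delta$C moves to Lemma~\ref{lem.key}, which needs no argument for the systems without that axiom.

What the two proofs share, besides the standard canonical model method, is the application of $\Delta$M, which goes back to Kuhn~\cite{Kuhn}. In our terms the axiom says that a proof set lying between two contingent propositions is contingent. Ding and Yang~\cite{DY} study this convexity principle for a wide class of modalities. For monotone contingency logic, Definition~\ref{def.N} turns the modal step of the truth lemma into a restatement of it.

\end{document}
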